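# Low Noise Can Stall Information-Theoretic Safe Exploration with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-Theoretic Safe Exploration (ISE) evaluates the safe parameter that is most informative about the safety of one freely chosen target. Its convergence bound diverges as the noise level $\sigma_\nu$ tends to zero. We show that a divergence is unavoidable and determine its exponent. We work on a cube of dimension $d\ge2$, with a Matérn kernel of non-integer smoothness $\alpha>1$ and a constant confidence parameter $\beta$. For constraints drawn from the prior, ISE certifies all parameters reachable with a fixed margin within $\tilde O(\sigma_\nu^{-(d-1)/\alpha})$ evaluations, with high probability. On a large cube and for a small margin, it needs $\Omega(\sigma_\nu^{-(d-1)/\alpha})$ evaluations with a probability that is bounded away from zero uniformly in the noise. Uncertainty sampling needs $O(1)$ evaluations, and so does ISE when its gain is averaged over targets. Without noise, ISE fails from every strictly safe seed on every constraint of RKHS norm below $\beta$ whose reachable region has a regular boundary point: an open part of that region is never certified.

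## 1 Introduction

A safe exploration algorithm starts from one safe parameter and enlarges the set of parameters that it can certify as safe, evaluating only inside that set. Bottero et al. (2022) proposed to drive this process by the information that an evaluation provides about the safety of a target parameter. Their algorithm, ISE, maximizes this gain jointly over the evaluation and the target. They prove that, once the safe set stops expanding, the posterior variance on it falls below $\varepsilon$ within $N_\varepsilon$ iterations. They leave a SafeOpt-type reachability guarantee to future work.

Their bound $N_\varepsilon$ tends to infinity as the noise vanishes. This looks like an artifact of the proof, since more accurate measurements should make exploration easier. The regime also matters in practice, for instance when the constraint is computed by a deterministic simulator.

**Our contribution.** We show that the divergence is a property of the algorithm. All results assume a cube of dimension $d\ge2$, a Matérn kernel of non-integer smoothness $\alpha>1$, and a constant $\beta$.

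- Under its own prior, ISE can spend order $\sigma_\nu^{-(d-1)/\alpha}$ evaluations next to a small obstacle. With probability bounded away from zero, it certifies only a bounded volume during this time, although the entire domain outside a small ball is reachable (Theorem 1).
- This exponent is exact. A high-probability upper bound matches it up to logarithms, without assuming that the safe set stops expanding. Replacing the maximum over targets by an average removes the dependence on the noise (Theorem 2).
- Without noise, the failure needs no special instance. For every constraint of RKHS norm below $\beta$ and every strictly safe seed, the certified set stays away from an open dense subset of the regular boundary (Theorem 3).

**Related work.** Uncertainty sampling within the safe set goes back to Schreiter et al. (2015), and reachability guarantees to SafeOpt (Sui et al., 2015). Prajapat et al. (2024) give such guarantees on continuous domains. Bottero et al. (2024) obtain one for ISE with nested safe sets at a fixed positive noise level. Hübotter et al. (2024) analyze rules that seek information about function values rather than safety labels. We know of no earlier lower bound for ISE.

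The closest precedent is in contour estimation without safety constraints. Cole et al. (2023) and Booth et al. (2023) observe, without a convergence analysis, that pointwise classification entropy concentrates evaluations near a contour that has already been found. Marques et al. (2018) instead integrate the entropy over the domain. ISE differs from pointwise entropy in two ways: it looks one step ahead, and it may not evaluate on the estimated contour. Yarotsky (2013) constructs collapsing trajectories of expected improvement, using analytic kernels.

We borrow three standard tools. These are bump functions (as in Bull, 2011), a log-determinant potential (as in Srinivas et al., 2010), and the supermartingale argument of Bect et al. (2019) for integrated criteria.

## 2 Problem Statement

Let $\mathcal X=[-L,L]^d$ with $d\ge2$ and $L\ge1$. A parameter $x$ is safe if $f(x)\ge0$. We observe $y_n=f(x_n)+\nu_n$, with independent noise $\nu_n\sim\mathcal N(0,\sigma_\nu^2)$ and $\sigma_\nu\ge0$. We write $D_n=\{x_1,\dots,x_n\}$, and $B_t$ for the closed ball of radius $t$ around the origin.

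**Gaussian processes.** The model is a centered Gaussian process (GP) with a Matérn kernel $k$. The kernel has $k(x,x)=1$, any lengthscale, and non-integer smoothness $\alpha>1$, such as $3/2$ or $5/2$. The posterior mean and standard deviation are $\mu_n$ and $\sigma_n$. The reproducing kernel Hilbert space (RKHS) of $k$ on $\mathbb R^d$ is $\mathcal H$, with norm $\|\cdot\|$.

In the *prior model*, $f$ is drawn from this GP, independently of the noise, and the seed is $x_0=0$. Theorem 3 instead considers a fixed $f\in\mathcal H$ and an arbitrary seed.

**Safe set.** For a constant $\beta>0$, the certified set is
$$S_n=\{x\in\mathcal X:\mu_n(x)\ge\beta\sigma_n(x)\}\cup\{x_0\}.\tag{1}$$
Since $S_0=\{x_0\}$, the first evaluation is $x_1=x_0$. The experiments of Bottero et al. (2022) use $\beta=2$.

**Safe exploration.** Let $\Omega_\varepsilon$ be the connected component of $\{x\in\mathcal X:f(x)\ge\varepsilon\}$ that contains $x_0$. It is empty if $f(x_0)<\varepsilon$. We measure progress by
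$$T_\varepsilon=\min\{n\ge1:\Omega_\varepsilon\subseteq S_n\},\qquad A_\varepsilon=\min\{n\ge1:\sigma_n^2\le\varepsilon\text{ on }S_n\}.$$
The first is the time needed to certify what is reachable with margin $\varepsilon$. The second is the time needed to reach $\varepsilon$-accuracy in the sense of Bottero et al. (2022).

## 3 The ISE Criterion Near the Boundary

**Information gain measure.** Let $R_n(z)=\mu_n(z)/\sigma_n(z)$. Let $r_n(x,z)$ be the squared posterior correlation between $f(z)$ and a new observation at $x$. That observation multiplies $\sigma_n^2(z)$ by $1-r_n(x,z)$.

Set $c_1=1/(\pi\ln2)$ and $c_2=2c_1-1$. The ISE gain is the expected decrease of the approximate label entropy $\hat H_n(z)=\ln2\cdot e^{-c_1R_n(z)^2}$. By Lemma 1 of Bottero et al. (2022), it equals $\hat I_n(x,z)=\ln2\cdot F(r_n(x,z),R_n(z))$, where
$$F(r,R)=e^{-c_1R^2}-\sqrt{\frac{1-r}{1+c_2r}}\,\exp\Big(-\frac{c_1R^2}{1+c_2r}\Big).\tag{2}$$
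The gain is zero if $\sigma_n(x)=0$ or $\sigma_n(z)=0$.

**Acquisition function.** Let $I_n^*$ be the supremum of $\hat I_n$ over $S_n\times\mathcal X$. We call ISE any rule that selects $(x_{n+1},z_{n+1})\in S_n\times\mathcal X$, as a measurable function of the data, such that
$$\hat I_n(x_{n+1},z_{n+1})\ge\tfrac12I_n^*,\qquad \ln2-\hat I_n(x_{n+1},z_{n+1})\le2(\ln2-I_n^*).\tag{3}$$
This includes exact maximization with any tie-breaking. It also covers $\sigma_\nu=0$, where the supremum need not be attained.

**Why the boundary attracts.** The gain is close to its maximum $\ln2$ exactly when
$$\Delta_n(x,z)=R_n(z)^2+\sqrt{1-r_n(x,z)}$$
is small. Neither term depends on how much volume the evaluation could certify.

Intuitively, suppose that $\mu_n(z)=0$ and that the slope of $f$ near $z$ is well known. Then an evaluation at a nearby safe point almost determines $f(z)$. It earns nearly a full bit, however small $\sigma_n(z)$ already is, until $\sigma_n(z)$ reaches the noise level. A gap of width $t$ between evaluations leaves a standard deviation of order at least $t^\alpha$. A patch of boundary therefore offers about $(\sigma_\nu^{-1/\alpha})^{d-1}$ such evaluations.

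## 4 Theoretical Results

We begin with the lower bound.

**Theorem 1.** *Consider ISE in the prior model. Write $N=c\,\sigma_\nu^{-(d-1)/\alpha}$, with $N=\infty$ if $\sigma_\nu=0$.*

*(a) For all $\eta,\delta\in(0,1)$ and every sufficiently small $h>0$, there are $c,\sigma_0>0$ such that the following holds for $0\le\sigma_\nu\le\sigma_0$. Conditionally on $h\le y_1\le2h$, with probability at least $1-\delta$,*
$$|f(x_{n+1})|\le\eta\quad\text{and}\quad\operatorname{dist}(x_{n+1},D_n)\le\eta\qquad\text{for all }1\le n\le N.$$

*(b) There is a constant $V$, depending only on $k$, $d$ and $\beta$, with the following property. For every $L\ge1$ there are $\varepsilon,p,c,\sigma_0>0$ such that, for $0\le\sigma_\nu\le\sigma_0$, with probability at least $p$,*
$$\Omega_\varepsilon\supseteq\mathcal X\setminus B_{1/2}\qquad\text{and}\qquad\operatorname{vol}\Big(\bigcup_{n\le N}S_n\Big)\le V.$$

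*(c) If $(2L)^d>V+1$, then there are $\varepsilon,p,c,\sigma_0>0$ such that $\mathbb P(\min\{T_\varepsilon,A_\varepsilon\}\ge N)\ge p$ for $0\le\sigma_\nu\le\sigma_0$.*

*Proof.* See Appendix A.2. ∎

Part (a) says that a seed with a small margin traps ISE near the boundary with high probability. In part (b), $V$ does not depend on $L$, so the certified fraction of the reachable region can be arbitrarily small. The next result shows that the exponent is exact and that the maximum over targets is responsible.

**Theorem 2.** *Consider the prior model and fix $\varepsilon,\delta\in(0,1)$. There are $C,\sigma_0>0$ such that each of the following holds with probability at least $1-\delta$.*

*(a) For $0<\sigma_\nu\le\sigma_0$, ISE satisfies*
$$\max\{T_\varepsilon,A_\varepsilon\}\le C\,\sigma_\nu^{-(d-1)/\alpha}\ln^d(1/\sigma_\nu).$$

*(b) For $0\le\sigma_\nu\le\sigma_0$, uncertainty sampling, $x_{n+1}\in\arg\max_{S_n}\sigma_n$, satisfies $\max\{T_\varepsilon,A_\varepsilon\}\le C$. So does any rule that maximizes $\bar I_n(x)=\int_{\mathcal X}\hat I_n(x,z)\,dz$ over $S_n$ up to a fixed factor, with $C$ depending on that factor.*

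*Proof.* See Appendix A.3. ∎

Bottero et al. (2022, Section 5) suggest that the ISE choice also has a high average gain. Theorems 1(c) and 2(b) show that this cannot hold up to a factor that is independent of the noise.

The noise-free failure occurs far more generally than on the event of Theorem 1. Define the *regular boundary* by
$$Z=\{w\in\operatorname{int}\mathcal X:f(w)=0,\ \nabla f(w)\ne0\}.$$

**Theorem 3.** *Let $\sigma_\nu=0$, let $f\in\mathcal H$ with $\|f\|<\beta$, and let $f(x_0)>0$. In every run of ISE, the points of $Z$ that have a neighborhood disjoint from $\bigcup_nS_n$ form an open dense subset of $Z$.*

*In particular, suppose that the component $\Omega$ of $\{x\in\mathcal X:f(x)>0\}$ containing $x_0$ has a point of $Z$ on its boundary. Then a nonempty open subset of $\Omega$ is never certified, and $T_\varepsilon=A_\varepsilon=\infty$ for all small $\varepsilon$. Uncertainty sampling has $T_\varepsilon<\infty$ for every $\varepsilon>0$.*

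*Proof.* See Appendix A.4. ∎

In this setting the confidence intervals hold with certainty and every evaluation is safe. ISE nevertheless completes no patch of the regular boundary, however small.

## 5 Discussion and Limitations

Our results do not contradict Theorem 1 of Bottero et al. (2022), which needs positive noise and a safe set that stops expanding. They limit its extensions. For Matérn priors, an unconditional high-probability guarantee for accuracy or reachability must pay $\sigma_\nu^{-(d-1)/\alpha}$ on large domains.

The probability $p$ in Theorem 1 is small, and the event uses a seed close to the boundary. We do not determine the rate for a typical draw. A logarithmic gap also remains between the two bounds.

Our noisy results concern the prior model with constant $\beta$, where each evaluation other than the seed is safe with a fixed posterior probability. They do not cover growing $\beta_n$. The squared exponential kernel, which Bottero et al. use in their experiments, is also outside our analysis. Finally, a local optimizer that violates (3) may escape the trap.

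## 6 Conclusion

Information about the safety of a single target does not measure progress in exploration. For the Matérn kernels studied here, this costs ISE order $\sigma_\nu^{-(d-1)/\alpha}$ evaluations, up to logarithms, on a task that other rules finish in bounded time. Averaging the gain over targets removes this cost.

## A Proofs

Constants $c,C>0$ may change from line to line. They never depend on $n$, the evaluated points or $\sigma_\nu$. We fix $a\in(0,\min\{\alpha-1,1\})$ and use three standard facts (Wendland, 2005; Triebel, 1983; Bogachev, 1998).

**(F1)** The space $\mathcal H$ is the Sobolev space $H^{\alpha+d/2}(\mathbb R^d)$, with an equivalent norm, and it embeds in the Hölder space $C^\alpha(\mathbb R^d)$. Multiplication by $\phi\in C_c^\infty$ is bounded on $\mathcal H$, with norm controlled by finitely many derivatives of $\phi$. By scaling, $\|\psi((\cdot-z)/t)\|\le Ct^{-\alpha}$ for $t\le1$, uniformly over $\psi$ in a bounded subset of $C_c^\infty$.

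**(F2)** The posterior standard deviation of a bounded linear functional $\ell$ is
$$\operatorname{sd}_n(\ell)=\sup\{\ell(g):\|g\|_n\le1\},\qquad\|g\|_n^2=\|g\|^2+\sigma_\nu^{-2}\sum_{i\le n}g(x_i)^2.$$
For $\sigma_\nu=0$, the sum is replaced by the constraint $g|_{D_n}=0$. Conditioning further on $f(x)$ adds the constraint $g(x)=0$.

**(F3)** Draws from the prior satisfy $\mathbb E\|f\|_{C^{1,a}(\mathcal X)}<\infty$. A centered Gaussian measure on a separable Banach space gives positive mass to every ball around an element of its Cameron–Martin space.

For a unit vector $u$, write $\sigma_n(w;u)=\operatorname{sd}_n(\partial_uf(w))$. By (F1) and (F2), $\sigma_n$ is $C$-Lipschitz and $\sigma_n(\cdot\,;u)$ is $a$-Hölder with constant $C$. Also, $\sigma_n\le\sigma_\nu$ on $D_n$.

### A.1 Auxiliary results

**Lemma 1.** *With $\Delta=R^2+\sqrt{1-r}$,*
$$c_1re^{-c_1R^2}\le F\le\min\{2r,e^{-c_1R^2}\},\qquad\tfrac13\min\{1,\Delta\}\le1-F\le2\Delta.$$
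*Hence, if some pair in $S_n\times\mathcal X$ has $\Delta_n\le\Delta_0<1/12$, then the pair selected by ISE has $\Delta_n\le12\Delta_0$.*

*Proof.* Put $A=c_1R^2$, $\lambda=1+c_2r\in[2c_1,1]$ and $q=(1-r)/\lambda\in[1-r,1-2c_1r]$. Then
$$F=e^{-A}(1-\sqrt q)+\sqrt q\,(e^{-A}-e^{-A/\lambda}).$$
The first term lies between $c_1re^{-A}$ and $r$. The second lies between $0$ and $Ae^{-A}(1/\lambda-1)\le r$. The bound $F\le e^{-A}$ is immediate from (2).

Next, $1-F=(1-e^{-A})+\sqrt q\,e^{-A/\lambda}\le2\Delta$. If $|R|\ge1$, the first term exceeds $1/3$. If $|R|\le1$, the two terms are at least $R^2/3$ and $e^{-1/2}\sqrt{1-r}$. The last claim follows from (3). ∎

**Lemma 2.** *Let $x,z\in\mathcal X$ and $t=\min\{1,\operatorname{dist}(z,D_n)\}$. Then $\sigma_n(z)\ge ct^\alpha$. If $\sigma_n(z)>0$, then also*
$$\sigma_n(z)\sqrt{1-r_n(x,z)}\ge ct^{\alpha-1}\min\{|x-z|,t\},\qquad|x-z|\le C\sqrt{1-r_n(x,z)}.$$

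*Proof.* Fix a smooth $\psi$ supported in the open unit ball, with $0\le\psi\le1$ and $\psi(0)=1$. Using $g=\psi((\cdot-z)/t)$ in (F2) gives the first bound.

An observation at $x$ is no more informative than $f(x)$ itself. Therefore
$$\sigma_n(z)\sqrt{1-r_n(x,z)}\ge\sup\{g(z):\|g\|_n\le1,\ g(x)=0\},\tag{4}$$
with equality when $\sigma_\nu=0$. Assume $x\ne z$ and let $v=(z-x)/|z-x|$. If $|x-z|\ge t$, use the same bump in (4). Otherwise use $\psi((w-z)/t)\,v\cdot(w-x)/t$. It has norm at most $Ct^{-\alpha}$ and equals $|x-z|/t$ at $w=z$.

For the last bound, take $g$ with $\|g\|_n=1$ and $g(z)=\sigma_n(z)$. Multiply it by $\chi(w)\,v\cdot(w-x)$, where $\chi$ is a fixed smooth cutoff equal to one on $\mathcal X$. The product has $\|\cdot\|_n\le C$, vanishes at $x$, and equals $|x-z|\sigma_n(z)$ at $z$. Apply (4). ∎

Lemma 2 also shows that (3) can be met when $\sigma_\nu=0$ and no observation is zero. Along pairs with $\Delta_n\to0$, we would have $|x-z|\to0$ and $\mu_n(z)\to0$. Then $\mu_n(x)\to0$ and $\sigma_n(x)\to0$, so $x$ would approach an evaluated point where $f=0$. Hence $I_n^*<\ln2$.

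**Lemma 3.** *Let $m>0$, let $z\in\mathcal X$ satisfy $\mu_n(z)=0<\sigma_n(z)$, and suppose that $x=z+(2\beta/m)\sigma_n(z)u\in\mathcal X$. If $\partial_u\mu_n\ge m$ and $\sigma_n(\cdot\,;u)\le\theta\le m/(4\beta)$ on the segment $[z,x]$, then*
$$x\in S_n,\qquad\Delta_n(x,z)\le2\beta\theta/m+\sigma_\nu/\sigma_n(z).$$

*Proof.* We have $\operatorname{sd}_n(f(x)-f(z))\le(2\beta\theta/m)\sigma_n(z)\le\sigma_n(z)/2$. Thus $\beta\sigma_n(x)\le2\beta\sigma_n(z)\le\mu_n(x)$. Subtracting the new observation from $f(z)$ leaves a standard deviation of at most $\operatorname{sd}_n(f(x)-f(z))+\sigma_\nu$. This bounds $\sigma_n(z)\sqrt{1-r_n(x,z)}$. ∎

**Lemma 4.** *For all $\varepsilon,M>0$, every sufficiently small $\eta>0$ has the following property. Suppose that $n\ge1$, that $f$ and $\mu_n$ are $M$-Lipschitz, that $|f-\mu_n|\le\eta$ on $D_n$, and that $\sigma_n\le\eta$ on $S_n$. Then $\Omega_\varepsilon\subseteq S_n$.*

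*Proof.* If $\mu_n(x)=\beta\sigma_n(x)$, then $\sigma_n(x)\le\eta$, so $\operatorname{dist}(x,D_n)\le C\eta^{1/\alpha}$ by Lemma 2. Hence $f(x)\le\beta\eta+2MC\eta^{1/\alpha}+\eta<\varepsilon$. So $\mu_n-\beta\sigma_n$ has no zero on the connected set $\Omega_\varepsilon$. If this set is nonempty, the function is at least $\varepsilon-\eta-\beta\eta>0$ at $x_0$. ∎

**Lemma 5.** *In the prior model, define the events*
$$\mathcal E_M=\Big\{\|f\|_{C^{1,a}}\le M,\ \sup_n\|\mu_n\|_{C^{1,a}}\le M\Big\},$$
$$\mathcal E'=\big\{|\nu_1|\le\sqrt{\sigma_\nu},\ \ |f-\mu_n|\le\sqrt{\sigma_\nu}\text{ on }D_n\text{ for all }n\le\sigma_\nu^{-d}\big\}.$$
*For every sampling rule, $\mathbb P(\mathcal E_M)\ge1-C/M$. This also holds conditionally on any value $y_1\in[0,1]$. Moreover, $\mathbb P(\mathcal E')\to1$ as $\sigma_\nu\to0$, uniformly over rules, and $\mathbb P(\mathcal E')=1$ for $\sigma_\nu=0$.*

*Proof.* Let $\mathcal F_n$ be generated by the first $n$ observations. The norm $\|\mu_n\|_{C^{1,a}}$ is dominated by the martingale $\mathbb E[\|f\|_{C^{1,a}}\mid\mathcal F_n]$, so Doob's and Markov's inequalities apply. For the conditional version, note that $\mu_1=y_1k(\cdot,0)/(1+\sigma_\nu^2)$. The residual $f-\mu_1$ is independent of $y_1$ and has expected norm at most $2\mathbb E\|f\|_{C^{1,a}}$.

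Given $\mathcal F_n$, each $f(x_i)-\mu_n(x_i)$ with $i\le n$ is centered Gaussian with variance at most $\sigma_\nu^2$. A union bound gives failure probability at most $2(1+\sigma_\nu^{-2d})e^{-1/(2\sigma_\nu)}$ for $\mathcal E'$. ∎

**Lemma 6.** *For $\kappa\in(0,1)$ there is $C_*\ge1$ with the following property. Let $Q$ be a cube of side $t\le1/2$. For any sequence of evaluations, at most $C\ln(1/t)$ indices $n$ admit a point $w\in Q$ with*
$$\sigma_n(w)\ge C_*t^\alpha\qquad\text{and}\qquad\sigma_{n+1}^2(w)\le(1-\kappa)\sigma_n^2(w).$$

*Proof.* Let $\Theta\in\mathbb R^J$ collect the derivatives of $f$ of order at most $\lfloor\alpha\rfloor$ at the center of $Q$. By (F1), Taylor expansion gives $f(w)=b(w)^\top\Theta+e(w)$, with $|b(w)|\le C_0$ and $\operatorname{sd}_0(e(w))\le C_0t^\alpha$.

Set $\Sigma_n=\operatorname{Cov}_n(\Theta)+t^{2\alpha}I$. For $b=b(w)$, the quantity $(b^\top\Sigma_nb)^{1/2}$ differs from $\sigma_n(w)$ by at most $2C_0t^\alpha$. If $C_*$ is large, each counted index therefore has $b^\top\Sigma_{n+1}b\le(1-\kappa/2)\,b^\top\Sigma_nb$.

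Since $\Sigma_{n+1}\preceq\Sigma_n$ for all $n$, each counted index multiplies $\det\Sigma_n$ by at most $1-\kappa/2$. The determinant starts below a constant and never falls below $t^{2\alpha J}$. ∎

### A.2 Proof of Theorem 1

**Part (a).** Condition on $Y_h=\{h\le y_1\le2h\}$. We choose constants in the order $(M,m)$, $\theta$, $\varrho$, $\varrho'$, $h$, $\sigma_0$. Constants written $C$ do not depend on $\theta$ or on any later choice.

*A good event.* Choose $M$ so that $\mathcal E_M$ fails with conditional probability at most $\delta/4$. The derivative $\partial_1f(0)$ is a nondegenerate Gaussian independent of $y_1$. Choose $m>0$ so that $|\partial_1f(0)|<4m$ has probability at most $\delta/4$.

Let $n_1=\min\{n\ge1:\sigma_n(0;e_1)<\theta\}$. Given $\mathcal F_{n_1}$, the variable $\partial_1f(0)-\partial_1\mu_{n_1}(0)$ has variance below $\theta^2$. Apply Chebyshev's inequality to it and Doob's inequality to its martingale. This gives
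$$|\partial_1\mu_n(0)-\partial_1f(0)|\le2m\quad\text{for all }n\ge n_1,$$
except with probability $2\theta^2/m^2\le\delta/4$.

Finally, $\mathbb P(Y_h)\ge ch$, so $\mathcal E'$ fails with conditional probability at most $\delta/4$ when $\sigma_0$ is small. We will have $N\le\sigma_\nu^{-d}$. On $\mathcal E'$, both $f(0)$ and $\mu_n(0)$ then lie in $[h/2,3h]$ for $1\le n\le N$.

We work on the intersection of these four events. We claim that for every $1\le n\le N$, some pair in $S_n\times\mathcal X$ has $\Delta_n\le C\theta$.

*Case $n<n_1$: the slope is unknown.* Choose $u=\pm e_1$ with $\partial_u\mu_n(0)\le0$. Let $t_1=c'h$, where $c'$ is small in terms of $M$ and $\beta$. Then $\mu_n\ge h/4$ on $[0,t_1u]$, and $\beta\sigma_n(t_1u)\le\beta(\sigma_\nu+Ct_1)\le h/4$. So $x=t_1u\in S_n$.

If $\mu_n(tu)=0$ for some $t\in[t_1,\sqrt h]$, take such a $t$. Otherwise take $t=\sqrt h$, where $0<\mu_n(tu)\le3h+Mt^{1+a}$. In both cases $z=tu$ satisfies $|\mu_n(z)|/t\le3\sqrt h+Mh^{a/2}$.

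For every $t'\in[t_1,\sqrt h]$, (F1) gives
$$\operatorname{sd}_n\big(f(t'u)/t'-\partial_uf(0)\big)\le\zeta:=\sigma_\nu/t_1+Ch^{a/2}.$$
Since $\sigma_n(0;u)\ge\theta$, we get $\sigma_n(z)/t\ge\theta/2$ once $\zeta\le\theta/2$. If $y$ is a new observation at $x$, then $\operatorname{sd}_n(f(z)/t-y/t_1)\le3\zeta$. Therefore
$$\Delta_n(x,z)\le4(3\sqrt h+Mh^{a/2})^2/\theta^2+6\zeta/\theta.$$
This is at most $\theta$ when $h$, and then $\sigma_0$, are small enough.

*Case $n\ge n_1$: the slope is known.* Now choose $u=\pm e_1$ with $\partial_u\mu_n(0)\ge2m$. For a small $\varrho\le1$, Hölder continuity gives $\partial_u\mu_n\ge m$ and $\sigma_n(\cdot\,;u)\le2\theta$ on $B_\varrho$.

Take $\varrho'$ much smaller than $\varrho$, and require $h,\sigma_0\le\varrho'$. For $w\perp e_1$ with $|w|\le\varrho'$, we have $|\mu_n(w)|\le(3+M)\varrho'$. The line $w+\mathbb Ru$ thus contains a zero $z$ of $\mu_n$ with $|z|\le C\varrho'$. At this zero, $\sigma_n(z)\le\sigma_\nu+C|z|\le C\varrho'$. So the segment in Lemma 3 stays in $B_\varrho$.

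For $\sigma_\nu>0$, set $t_0=(C\sigma_\nu/\theta)^{1/\alpha}$ and $N=\frac12(\varrho'/t_0)^{d-1}$. Balls of radius $t_0$ around the projections of $n\le N$ points onto $e_1^\perp$ cannot cover the disc $|w|\le\varrho'$. We may therefore choose $w$ so that $\operatorname{dist}(z,D_n)\ge t_0$, and Lemma 2 gives $\sigma_n(z)\ge\sigma_\nu/\theta$. For $\sigma_\nu=0$, choose $w$ outside the finite projected set, so that $\sigma_n(z)>0$.

Lemma 3 now gives a pair with $\Delta_n\le4\beta\theta/m+\theta$. This proves the claim.

*The selected pair.* By Lemma 1, the pair $(x,z)=(x_{n+1},z_{n+1})$ also has $\Delta_n\le C\theta$. Hence $|\mu_n(z)|\le C\sqrt\theta$, and $|x-z|\le C\theta$ by Lemma 2. It follows that $|\mu_n(x)|\le C\sqrt\theta$.

If $x=x_0$, the conclusion holds because $3h\le\eta$. Otherwise (1) gives $\sigma_n(x)\le C\sqrt\theta$, and so $\operatorname{dist}(x,D_n)\le C\theta^{1/(2\alpha)}$. Comparing with the nearest evaluated point gives
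$$|f(x)|\le C\sqrt\theta+2MC\theta^{1/(2\alpha)}+\sqrt{\sigma_\nu}.$$
Both bounds are at most $\eta$ when $\theta$ and $\sigma_0$ are small.

**Part (b).** *An obstacle next to the seed.* Let $E$ be the event that

- $f(0)\ge h/2$,
- $\partial_1f>0$ on the segment $[0,e_1/2]$, and
- $f>1$ on the shell $\{1/2\le|w|\le1\}$.

The process $\tilde f=f-f(0)k(\cdot,0)$ is independent of $(f(0),y_1)$. Its Cameron–Martin space contains a function equal to $2w_1+16|w|^2$ on $B_1$. By (F3), $\tilde f$ is within $1/2$ of this function in $C^1(B_1)$ with positive probability. If also $f(0)\in[h/2,3h]$ and $h$ is small, then $E$ holds. Thus $\mathbb P(E\mid Y_h)\ge p_0$ for small $h$ and then small $\sigma_\nu$, where $p_0>0$ depends only on $k$ and $d$.

Apply part (a) with $\eta=1/4$ and $\delta=p_0/4$. On $E$ and the event of part (a), induction shows that $x_n\in B_{1/2}$ for all $n\le N$. Indeed, each new point lies in $B_{3/4}$ and has $f\le1/4$, so it is not in the shell.

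*Evaluations in $B_1$ certify a bounded volume.* Fix a smooth compactly supported $\chi$ equal to one on $B_1$, and put $v(w)=\|\chi k(\cdot,w)\|^2$. Away from the origin, the Matérn kernel is smooth and its derivatives decay exponentially. Hence $\int_{\mathbb R^d}v<\infty$.

The functions $k(\cdot,w)$ and $\chi k(\cdot,w)$ have the same projection onto the closed span of $\{k(\cdot,x):x\in B_1\}$. So evaluations in $B_1$ reduce the variance at $w$ by at most $v(w)$. Also $k(w,0)^2\le v(w)$.

Let $n_2$ be the last $n$ with $D_n\subseteq B_1$. This is a stopping time, because $x_{n+1}$ is $\mathcal F_n$-measurable. Given $Y_h$, the martingale $\mu_{n\wedge n_2}(w)$, $n\ge1$, has second moment at most
$$\mathbb E[\mu_1(w)^2\mid Y_h]+v(w)\le2v(w).$$
If $w\ne0$ and $v(w)\le1/2$, then $w\in S_n$ with $n\le n_2$ requires $\mu_n(w)^2\ge\beta^2/2$. By Doob's inequality this has conditional probability at most $4v(w)/\beta^2$. If $v(w)>1/2$, we bound the probability by $2v(w)$. Hence
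$$\mathbb E\Big[\operatorname{vol}\Big(\bigcup_{n\le n_2}S_n\Big)\,\Big|\,Y_h\Big]\le V_0:=(2+4/\beta^2)\int_{\mathbb R^d}v.$$

Set $V=4V_0/p_0$. Let $G$ be the event that $Y_h$ and $E$ hold, that $x_n\in B_{1/2}$ for all $n\le N$, and that $\operatorname{vol}(\bigcup_{n\le N}S_n)\le V$. Markov's inequality gives $\mathbb P(G\mid Y_h)\ge p_0/2$. Thus $\mathbb P(G)\ge p_1>0$, uniformly in $\sigma_\nu\le\sigma_0$.

*The rest of the domain is reachable.* The event $G$ is determined by $f|_{B_1}$ and the noise. Define
$$\pi=\mathbb P\big(f\ge1/2\text{ on }\mathcal X\setminus B_1\ \big|\ f|_{B_1}\big).$$
Write $f=W+f^\perp$, where $W=\mathbb E[f\mid f|_{B_1}]$. The residual $f^\perp$ is independent of $f|_{B_1}$, and its Cameron–Martin space contains $C_c^\infty(\mathbb R^d\setminus B_1)$.

On $E$, the continuous function $W$ exceeds one near the unit sphere. So some $g$ in that space has $W+g>1$ on $\mathcal X\setminus B_1$. By (F3), $\pi>0$ almost surely on $E$.

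Neither $\pi$ nor $E$ depends on $\sigma_\nu$. Choose $\pi_0>0$ with $\mathbb P(E\cap\{\pi<\pi_0\})\le p_1/2$. With probability at least $p=\pi_0p_1/2$, the event $G$ holds and $f\ge1/2$ on $\mathcal X\setminus B_1$. The segment $[0,e_1/2]$ then joins the seed to the connected set $\mathcal X\setminus B_{1/2}$ within $\{f\ge h/2\}$. Take $\varepsilon=h/2$.

**Part (c).** On the event of part (b), $\operatorname{vol}(\Omega_\varepsilon)>V$, so $\Omega_\varepsilon\not\subseteq S_n$ for all $n\le N$. Intersect this event with $\mathcal E_M\cap\mathcal E'$, where $M$ is large and $\sigma_0$ is small enough to retain probability $p/2$. Lemma 4 gives a constant $\eta>0$ with $\max_{S_n}\sigma_n>\eta$ for all $1\le n\le N$. Replace $\varepsilon$ by $\min\{\varepsilon,\eta^2\}$ and $p$ by $p/2$. ∎

### A.3 Proof of Theorem 2

Choose $M$ with $\mathbb P(\mathcal E_M)\ge1-\delta/4$, and take $\eta\le\sqrt\varepsilon$ as in Lemma 4. Assume that $\sigma_0\le\eta^2$ is small enough that $\mathbb P(\mathcal E')\ge1-\delta/4$. On these two events, it suffices to find $1\le n\le\sigma_\nu^{-d}$, within the claimed bound, such that
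$$\sigma_n\le\eta\quad\text{on }S_n.\tag{5}$$

**Part (a).** Put $\Lambda=\ln(1/\sigma_\nu)$ and
$$\gamma=\tfrac12c_1e^{-c_1M^2/\eta^2}\ln2,\qquad\tau=\min\{n\ge1:I_n^*<\gamma\}.$$
On $\mathcal E_M$, a point $x\in S_n$ with $\sigma_n(x)>\eta$ has $r_n(x,x)\ge1/2$ and $|R_n(x)|\le M/\eta$. By Lemma 1, $\hat I_n(x,x)\ge\gamma$. So (5) holds at time $\tau$, and it remains to bound $\tau$.

For $1\le n<\tau$, the selected pair $(x,z)$ has gain at least $\gamma/2$. Lemma 1 gives $|R_n(z)|\le C$ and $r_n(x,z)\ge\kappa$ for a constant $\kappa\in(0,1)$. Moreover,
$$r_n(x,z)\le\frac{\sigma_n^2(x)}{\sigma_n^2(x)+\sigma_\nu^2}.$$
Hence $\sigma_n^2(x)\ge\kappa\sigma_\nu^2$, and the evaluation multiplies the variances at both $x$ and $z$ by at most $1-\kappa$.

*Counting evaluations.* Define $t_0$ by $C_*t_0^\alpha=\sqrt\kappa\,\sigma_\nu$. By Lemma 6 with $w=x$, each cube of side $t_0$ contains at most $C\Lambda$ evaluations up to time $\tau$. This gives the crude bound $\tau\le C\Lambda\sigma_\nu^{-d/\alpha}\le\sigma_\nu^{-d}$.

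It also shows that a bump of height one and radius $t_0$ has $\|\cdot\|_n^2\le Ct_0^{-2\alpha}+C\Lambda\sigma_\nu^{-2}$. By (F2),
$$\sigma_n\ge c\,\sigma_\nu/\sqrt\Lambda\quad\text{on }\mathcal X,\qquad n\le\tau.\tag{6}$$

*Counting targets.* The target $z_{n+1}$ is $\mathcal F_n$-measurable. By a Gaussian union bound over $n\le\sigma_\nu^{-d}$, except with probability $2\sigma_\nu^d\le\delta/4$,
$$|f(z_{n+1})|\le C\sqrt\Lambda\,\sigma_n(z_{n+1})\qquad\text{for all }1\le n<\tau.$$
Assign to step $n$ the largest $t\in\{1/2,1/4,\dots\}$ with $C_*t^\alpha\le\sigma_n(z_{n+1})$. Then $\sigma_n(z_{n+1})\le C_*(2t)^\alpha$. By (6), $t\ge t_{\min}:=c(\sigma_\nu/\sqrt\Lambda)^{1/\alpha}$.

For each such $t$, cover $\mathcal X$ by at most $Ct^{-d}$ fixed cubes of side $t$ with centers in $\mathcal X$. A cube that contains a target of scale $t$ has, at its center,
$$|f|\le C\sqrt\Lambda\,t^\alpha+M\sqrt d\,t\le C\sqrt\Lambda\,t.$$
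The value of $f$ at a fixed center is standard normal. So the expected number of centers satisfying this inequality is at most $C\sqrt\Lambda\,t^{1-d}$.

By Lemma 6 with $w=z_{n+1}$, each cube accounts for at most $C\Lambda$ steps of scale $t$. Sum over dyadic $t\ge t_{\min}$ and apply Markov's inequality with failure probability $\delta/4$. This gives
$$\tau\le C\Lambda^{3/2}t_{\min}^{1-d}\le C\,\sigma_\nu^{-(d-1)/\alpha}\Lambda^{3/2+(d-1)/(2\alpha)}.$$
The exponent of $\Lambda$ is at most $d$.

**Part (b).** While (5) fails, uncertainty sampling selects a point with
$$\eta<\sigma_n(x_{n+1})\le\sigma_\nu+C\operatorname{dist}(x_{n+1},D_n).$$
These points are $c\eta$-separated, so there are at most $C\eta^{-d}$ of them.

For the averaged rule, $\bar I_n(x_{n+1})$ is the conditional expected decrease of $\int_{\mathcal X}\hat H_n$. Telescoping, as in Bect et al. (2019), gives
$$\mathbb E\sum_n\bar I_n(x_{n+1})\le\ln2\cdot\operatorname{vol}(\mathcal X).$$
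Suppose that $x\in S_n$ has $\sigma_n(x)>\eta$, and let $y$ be a new observation at $x$. Every $z\in\mathcal X$ within distance $c\eta$ of $x$ has $\sigma_n(z)\ge\eta/2$ and $\operatorname{sd}_n(f(z)-y)\le\eta/4$. Thus $r_n(x,z)\ge3/4$, and $|R_n(z)|\le2M/\eta$ on $\mathcal E_M$.

By Lemma 1, every step at which (5) fails therefore contributes at least a fixed positive amount to the sum. Markov's inequality bounds the number of such steps by a constant, except with probability $\delta/4$. ∎

### A.4 Proof of Theorem 3

Let $K=\|f\|<\beta$ and $\mathcal H_n=\{g\in\mathcal H:g|_{D_n}=0\}$. The functions $\mu_n$ and $f-\mu_n\in\mathcal H_n$ are orthogonal projections of $f$. So $\mu_n$ is $C$-Lipschitz, and $|\ell(f-\mu_n)|\le K\operatorname{sd}_n(\ell)$ for every bounded linear functional $\ell$. In particular,
$$f\ge(\beta-K)\sigma_n\quad\text{on }S_n,\qquad n\ge1.\tag{7}$$

Points close to $x_0$ but outside $D_n$ belong to $S_n$ and have positive gain about themselves. By (3), the selected pair has positive gain, so $\sigma_n(x_{n+1})>0$. By (7), $f>0$ at every evaluated point.

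Let $\bar D$ be the closure of $\bigcup_nD_n$. The main step is to show that $\bar D\cap Z$ has empty interior in $Z$. Suppose otherwise. Then there are $w_0\in Z$, an open ball $U\subseteq\mathcal X$ around $w_0$, a unit vector $u$ and $m>0$ such that
$$\partial_uf\ge2m\text{ on }U,\qquad P:=\{f=0\}\cap U\subseteq\bar D.$$

**Step 1: derivatives on $P$ become known.** Let $g\in\mathcal H$ vanish on $\bar D$, and let $w\in P$. There are evaluated points $q_j\to w$, and they have $f(q_j)>0$. For large $j$, the line through $q_j$ in direction $u$ meets $P$ at a point $q_j'\ne q_j$, with $q_j'\to w$.

Rolle's theorem gives a zero of $\partial_ug$ strictly between $q_j'$ and $q_j$. So $\partial_ug(w)=0$. Since $g$ vanishes on the hypersurface $P$, which is transversal to $u$, we get $\nabla g=0$ on $P$. If $\alpha>2$, then $\partial_ug$ also vanishes at $q_j'$, and a second use of Rolle's theorem gives $\partial_u^2g(w)=0$.

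The projections onto $\mathcal H_n$ converge strongly to the projection onto $\bigcap_n\mathcal H_n$. Hence the posterior standard deviations of these derivatives at $w_0$ tend to zero.

Fix a small $\theta\le m/(4\beta)$. Below, $c$ and $C$ do not depend on $\theta$. Let $U_t$ denote the open ball of radius $t$ around $w_0$. By (F1), there is $\varrho>0$ with $U_{3\varrho}\subseteq U$ such that, for all large $n$ and all $w\in U_{3\varrho}$,
$$\sigma_n(w;v)\le\theta\text{ for all unit }v,\qquad\operatorname{sd}_n(\partial_u^2f(w))\le\theta\text{ if }\alpha>2.\tag{8}$$
In particular, $\partial_u\mu_n\ge m$ on $U_{3\varrho}$.

**Step 2: a very informative pair exists.** Let
$$h_n=\min\{f(q):q\in D_n\cap U_{2\varrho}\}.$$
This sequence decreases to zero. For large $n$, let $q$ attain the minimum. Then $\mu_n$ has a zero $z=q-tu$ with $0<t\le h_n/m$. This zero is not an evaluated point, so $0<\sigma_n(z)\le\theta t$. The point $x$ of Lemma 3 lies in $S_n$, and $|x-z|=(2\beta/m)\sigma_n(z)\le t/2$.

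Let $g\in\mathcal H_n$ have $\|g\|\le1$ and $g(x)=0$. By Rolle's theorem, $\partial_ug$ vanishes between $x$ and $q$. On $[z,q]$ we therefore have $|\partial_ug|\le Ct^{\alpha-1}$ if $\alpha<2$, by (F1). If $\alpha>2$, we have $|\partial_ug|\le\theta t$, by (8).

Integrate from $x$ to $z$ and use the equality in (4). This bounds $\Delta_n(x,z)$, and Lemma 1 transfers the bound to the selected pair:
$$\Delta:=\Delta_n(x_{n+1},z_{n+1})\le\begin{cases}Ch_n^{\alpha-1},&\alpha<2,\\ C\theta h_n,&\alpha>2.\end{cases}\tag{9}$$

**Step 3: each evaluation in $U_\varrho$ halves $h_n$.** Suppose that $n$ is large and $x=x_{n+1}\in U_\varrho$. Write $z=z_{n+1}$, $s=|x-z|$ and $t=\operatorname{dist}(z,D_n)$. Lemma 2 gives $s\le C\Delta$, and (9) gives $|R_n(z)|\le\beta/2$. Hence
$$\beta\sigma_n(x)\le\mu_n(x)\le\tfrac\beta2\sigma_n(z)+Cs\le\tfrac\beta2\sigma_n(x)+Cs.$$
It follows that
$$0<\sigma_n(z)\le Cs,\qquad f(x)\le\mu_n(x)+K\sigma_n(x)\le Cs.\tag{10}$$
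By Lemma 2, $t\le Cs^{1/\alpha}$. With $b=\min\{\alpha-1,1\}/\alpha$, we obtain
$$\operatorname{dist}(x,D_n)\le s+t\le Ch_n^b.\tag{11}$$

If $\alpha>2$, then (9) and (10) give $f(x)\le C\theta h_n$.

Now let $\alpha<2$. For large $n$, both $z$ and its nearest evaluated point $q'$ lie in $U_{2\varrho}$. So (8) gives $\sigma_n(z)\le\theta t$, and
$$h_n\le f(q')\le|f(z)|+Ct\le(K+\beta)\sigma_n(z)+Ct\le Ct.$$
Lemma 2 and (9) give
$$t^{\alpha-1}\min\{s,t\}\le Ch_n^{\alpha-1}\sigma_n(z).\tag{12}$$
Since $h_n\le Ct$, this implies $\min\{s,t\}\le C\sigma_n(z)\le C\theta t$. For small $\theta$ the minimum must be $s$, so $s\le C\theta t$. Substituting $\sigma_n(z)\le Cs$ into (12) gives $t\le Ch_n$. By (10), $f(x)\le C\theta h_n$ in this case too.

Choosing $\theta$ small therefore gives $h_{n+1}\le h_n/2$ for every $\alpha$.

**Step 4: the contradiction.** Let $n_0$ be a time after which Step 3 applies. Number the later evaluations in $U_\varrho$ by $j=1,2,\dots$. By Step 3 and (11), evaluation $j$ lies within $C2^{-bj}$ of an earlier evaluated point.

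Fix a large $J$. Start at any evaluation in $U_{\varrho/2}$ and follow these links backward while the index exceeds $J$. The total displacement is at most $C2^{-bJ}<\varrho/2$, so the chain stays in $U_\varrho$. It ends at one of at most $n_0+J$ points.

Thus $\bar D\cap U_{\varrho/2}$ is covered by $n_0+J$ closed balls of radius $C2^{-bJ}$, for every large $J$. Its one-dimensional Hausdorff measure is therefore zero. But it contains a piece of the $C^1$ hypersurface $P$, whose dimension is $d-1\ge1$. This is a contradiction.

**Conclusion.** The set $Z\setminus\bar D$ is dense in $Z$. Near any of its points, Lemma 2 bounds $\sigma_n$ from below uniformly in $n$, while $f$ is close to zero. By (7), some neighborhood of that point is disjoint from every $S_n$. The set of points with such a neighborhood is open, which proves the first claim.

Near a point of $Z\cap\partial\Omega$, the positive side of the hypersurface belongs to $\Omega$. So one of these neighborhoods meets $\Omega$ in a nonempty open set. Each point of $\Omega$ lies in $\Omega_\varepsilon$ for small $\varepsilon$, which gives $T_\varepsilon=\infty$. Lemma 4 then bounds $\max_{S_n}\sigma_n$ from below uniformly in $n\ge1$, so $A_\varepsilon=\infty$ for small $\varepsilon$.

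For uncertainty sampling, the separation argument of Appendix A.3 is deterministic and gives (5) after finitely many steps. Lemma 4 then gives $T_\varepsilon<\infty$. ∎
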